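# An Exact Implicit-Function Theorem for Polyhedral Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inclusion $0\in f(x)+T(x)$, with $f$ continuously differentiable and $T$ a polyhedral multifunction. Let $X_0$ be a compact set of solutions along which $f$ has a single linearization, and which is isolated from the other solutions of the linearized problem. We give a necessary and sufficient condition for $X_0$ to survive all small $C^1$ perturbations of $f$, with an upper Lipschitz bound. The condition is topological and involves no monotonicity. When $X_0$ is a point and the linearized problem has finitely many nearby solutions for each small right-hand side, the condition says that perturbation series can be solved one term at a time, and it is decidable for rational data. In general it is undecidable. This is so even for unique solutions with $T$ maximal monotone on $\mathbb R^7$, and for mixed complementarity problems whose perturbations depend on only seven of the variables.

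**1. Introduction.** This paper concerns the solvability of

$$0\in f(p,x)+T(x) \tag{1.1}$$

for $p$ near a point $p_0$ at which solutions are known. Here $P$ is a topological space, $N$ is open in $\mathbb R^n$, and $f:P\times N\to\mathbb R^m$ is continuous together with its partial derivative $f_2$ in $x$. The multifunction $T$ from $\mathbb R^n$ to $\mathbb R^m$ is *polyhedral*: its graph is a finite union of polyhedral convex sets.

The principal example is the normal cone operator $T=\partial\psi_C$ of a polyhedral convex set $C$, which covers nonlinear complementarity problems and Kuhn-Tucker systems. Since $m$ may differ from $n$, we can also treat

$$0\in f(p,x)+Mw+b+\partial\psi_C(x,w), \tag{1.2}$$

in which the variables $w$ enter linearly. One takes for $T(x)$ the union over $w$ of the sets $Mw+b+\partial\psi_C(x,w)$.

Robinson [12, Theorem 2] considered a nonempty bounded solution set of a linearized problem, along which the linearization of $f(p_0,\cdot)$ is constant. He proved that (1.1) has solutions near this set, satisfying an upper Lipschitz bound, if $T$ is maximal monotone and the linearization is positive semidefinite. These last two hypotheses are needed only for existence. We ask what must replace them if the theorem is to have a converse.

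Exact criteria are known for two neighboring properties. The stronger is the existence of a locally unique Lipschitzian solution of a polyhedral variational inequality [3], [13]. The weaker is the upper Lipschitz bound without existence [10]; see [2] for recent work on its modulus.

For existence, the standard sufficient condition is a nonzero degree [4, Chapter 5], [8]. For an isolated compact connected set of zeros of a continuous self-map of $\mathbb R^n$, it is also necessary if perturbations need only be uniformly small [11]; compare [7] for games. It is not necessary when the derivatives must be small too, as they are in (1.1). On the other hand, solvability of the linearized problem for every right-hand side is not sufficient, since the nondegenerate Q-matrices do not form an open set [9]. In Bonnans' analysis of Newton's method [1], solvability of nearby linear problems is a separate hypothesis. We know of no earlier necessary and sufficient condition in Robinson's setting.

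Section 2 gives such a condition for every polyhedral $T$ (Theorem 1). It also shows that Lipschitzian perturbations and $C^\infty$ one-parameter perturbations of the linearized problem lead to the same notion of stability. Section 3 treats isolated solutions and, under a finiteness assumption, reduces the condition to a finite test (Theorem 2). Section 4 proves that no algorithm decides stability in general (Theorem 3), even for the maximal monotone operators of [12] or for problems of the form (1.2).

**2. Main results.** We use Euclidean norms and write $B$ for the closed unit ball. For $X_0\subset\mathbb R^n$, put $X_r:=X_0+rB$, and let $d[x,X_0]$ be the distance from $x$ to $X_0$. Fix a polyhedral $T$ and a $C^1$ function $f_0:N\to\mathbb R^m$. Our standing hypothesis is the following.

(H) *There are a nonempty compact set $X_0$, an affine function $L(x)=Ax+a$, and $\delta_0>0$ with $X_{\delta_0}\subset N$, such that $f_0=L$ and $f_0'=A$ on $X_0$, and such that $G:=L+T$ satisfies*
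$$G^{-1}(0)\cap X_{\delta_0}=X_0 .$$

Polyhedral multifunctions are locally upper Lipschitzian [12, Proposition 1], [14]. Applied to $G^{-1}$, this gives $\lambda\ge0$ and $\eta>0$ with

$$d[x,X_0]\le\lambda\|y\|\qquad\text{if } x\in X_{\delta_0/2},\ y\in G(x),\ \|y\|\le\eta. \tag{2.1}$$

Fix $\delta\in(0,\delta_0/2]$ so small that $\lambda\|f_0'-A\|<1/2$ and $\delta\|f_0'-A\|<\eta$ on $X_\delta$.

DEFINITION 1: A *perturbation* of $f_0$ is a function $f$ as in (1.1), with any parameter space $P$, such that $f(p_0,\cdot)=f_0$. Put
$$\Sigma(p):=\{x\in X_\delta\mid 0\in f(p,x)+T(x)\},\qquad \alpha_0(p):=\max_{x\in X_0}\|f(p,x)-f_0(x)\|.$$
The set $X_0$ is *stable* if, for every perturbation, $\Sigma(p)\ne\emptyset$ for all $p$ near $p_0$.

The other conclusions of Robinson's theorem follow from (H) alone, by essentially his argument.

PROPOSITION 1: *Under (H), for every perturbation, $\Sigma$ is upper semicontinuous and $\Sigma(p_0)=X_0$. For each $\varepsilon>0$ and all $p$ near $p_0$,*
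$$\Sigma(p)\subset X_0+(\lambda+\varepsilon)\alpha_0(p)B. \tag{2.2}$$

Thus $X_0$ is stable exactly when all the conclusions of [12, Theorem 2] hold for all perturbations. Stability does not depend on the choice of $\delta$.

To state the criterion we need some polyhedral geometry. A *complex* is a finite collection of polyhedral convex sets, called cells, which is closed under taking faces and in which two cells can meet only in a common face. By cutting graph $G$ with all the hyperplanes used to describe it, we express it as the union of a complex. Fix any such complex, and write $\pi(x,y):=y$.

A *fan* will mean a complex of simplicial cones whose union is the whole space. Let $v_1,\dots,v_k$ generate the rays of a fan in $\mathbb R^m$. Each $y$ lies in a smallest cone $K(y)$ of the fan, and has a unique expression
$$y=\sum_j c_j(y)v_j,\qquad c_j(y)\ge0,$$
that uses only the generators of $K(y)$. The functions $c_j$ are continuous and piecewise linear. With $J(y):=\{j\mid c_j(y)>0\}$, we have $u\in K(y)$ if and only if $J(u)\subset J(y)$.

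DEFINITION 2: A fan in $\mathbb R^m$ is *adapted* if, for each cell $Q$ of graph $G$ that meets $X_0\times\{0\}$, the cone generated by $\pi(Q)$ is a union of cones of the fan.

To obtain an adapted fan, cut $\mathbb R^m$ with the coordinate hyperplanes and the hyperplanes describing these finitely many cones, and triangulate the pieces.

THEOREM 1: *Assume (H), and fix any adapted fan. The following are equivalent.*

a. *$X_0$ is stable.*

b. *For each neighborhood $V$ of $X_0\times\{0\}$ in graph $G$ and each continuous $g:V\to\mathbb R^m$, there is a point $(x,y)\in V$ with*
$$g(x,y)\in K(y).$$

c. *There is $\varepsilon>0$ such that $h(x)\in G(x)$ has a solution in $X_\delta$ whenever $h:\mathbb R^n\to\mathbb R^m$ is bounded in norm by $\varepsilon$ and is Lipschitzian with modulus $\varepsilon$.*

d. *For each $C^\infty$ function $h:(-1,1)\times\mathbb R^n\to\mathbb R^m$ with $h(0,\cdot)=0$, there are arbitrarily small $t>0$ for which $h(t,x)\in G(x)$ has a solution in $X_\delta$.*

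Condition (b) involves only the linearized problem, and it places no bound on $g$ or on its variation. It depends on $g$ only through the open sets $\{c_j\circ g>0\}$, so it is a covering property, like the Knaster-Kuratowski-Mazurkiewicz lemma. We call a function $g$ that violates (b) an *escape*.

For nondegenerate isolated solutions the fan can be eliminated.

THEOREM 2: *Assume (H) with $X_0=\{x_0\}$, and suppose that $G^{-1}(y)\cap X_\delta$ is finite for each $y$ near $0$. Then $\{x_0\}$ is stable if and only if*
$$\begin{gathered}\forall y_1\,\exists x_1\ \forall y_2\,\exists x_2\ \cdots\ \forall y_m\,\exists x_m:\\ ty_1+\dots+t^my_m\in G(x_0+tx_1+\dots+t^mx_m)\ \text{ for all small } t>0,\end{gathered} \tag{2.3}$$
*where $y_i\in\mathbb R^m$ and $x_i\in\mathbb R^n$. For rational $G$ this condition is decidable.*

The order of the quantifiers is essential: each term of the solution must be chosen before the later terms of the right-hand side are known.

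Theorem 2 is proved in Section 3. We turn now to the other two statements.

PROOF OF PROPOSITION 1: For $r\le\delta$, put $\beta(p,r):=\max\{\|f_2(p,x)-A\|\mid x\in X_r\}$. By compactness, $f(p,\cdot)$ and $f_2(p,\cdot)$ converge uniformly on $X_\delta$ as $p\to p_0$. In particular, $\beta(p,r)\to0$ as $(p,r)\to(p_0,0)$. Integrating from a nearest point of $X_0$ gives
$$\|L(x)-f(p,x)\|\le\alpha_0(p)+r\beta(p,r)\qquad(x\in X_r). \tag{2.4}$$

Take $p$ so near $p_0$ that $\lambda\beta(p,\delta)\le1/2$ and $\alpha_0(p)+\delta\beta(p,\delta)\le\eta$. If $x\in\Sigma(p)$, then $L(x)-f(p,x)\in G(x)$. By (2.1) and (2.4), $r:=d[x,X_0]$ satisfies
$$r\le\lambda\alpha_0(p)+\lambda\beta(p,r)r.$$
Hence $r\le2\lambda\alpha_0(p)$. It follows that $\beta(p,r)\to0$ as $p\to p_0$, uniformly in $x\in\Sigma(p)$, and this gives (2.2). Since $X_0\subset\Sigma(p_0)$, it also gives $\Sigma(p_0)=X_0$. Finally, $\Sigma$ has closed graph and takes its values in the compact set $X_\delta$, so it is upper semicontinuous. ∎

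For Theorem 1 we need a triangulation on which $\pi$ is simplicial. Put $v_0:=0$ and $c_0:=1-\sum_{j\ge1}c_j$. The set $\Delta:=\{y\mid c_0(y)\ge0\}$ is a compact neighborhood of $0$, and the fan triangulates it with vertices $v_0,\dots,v_k$. Shortening the $v_j$ makes $\Delta$ as small as we please and does not change $K$ or $J$.

LEMMA 1: *If the fan is adapted and $\Delta$ is small enough, then $X_0\times\{0\}$ has a neighborhood $Z\subset X_\delta\times\Delta$ in graph $G$ with a finite triangulation such that $\pi$ takes the vertices of each simplex to vertices of one simplex of $\Delta$.*

PROOF: Let $\mathcal Q$ be the set of cells meeting $X_0\times\{0\}$. Take $\Delta$ so small that

- $\|y\|\le\eta$ and $\lambda\|y\|<\delta$ on $\Delta$;
- $\Delta$ misses $\pi(Q)$ for each cell $Q$ with $0\notin\pi(Q)$;
- within $\Delta$, each $\pi(Q)$ with $Q\in\mathcal Q$ agrees with the cone it generates.

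Then $\pi(Q)\cap\Delta$ is a subcomplex of $\Delta$ for $Q\in\mathcal Q$. Let $Z$ be the union of the sets $Q\cap\pi^{-1}(\Delta)$, $Q\in\mathcal Q$. It is a neighborhood of $X_0\times\{0\}$ because the remaining cells are closed.

Each point of $Z$ is joined to $X_0\times\{0\}$ by a segment in $Z$. By (2.1), $d[x,X_0]$ cannot reach $\delta$ along this segment. Hence $Z\subset X_\delta\times\Delta$. Moreover, if a face of some $Q\in\mathcal Q$ meets $\pi^{-1}(\Delta)$, then it contains a point $(x,0)$ of $Z$, and so it belongs to $\mathcal Q$.

The nonempty sets $Q\cap\pi^{-1}(S)$, with $Q\in\mathcal Q$ and $S$ a simplex of $\Delta$, therefore form a complex of polytopes with union $Z$. Let $z$ be a vertex of this complex, and take $Q$ and $S$ minimal with $z\in Q\cap\pi^{-1}(S)$. Then $z$ is in the relative interior of this polytope, which must be $\{z\}$. The subcomplex $\pi(Q)\cap\Delta$ meets the relative interior of $S$, so it contains $S$. Thus $S=\pi(Q\cap\pi^{-1}(S))=\{\pi(z)\}$, and $\pi(z)$ is a vertex of $\Delta$. To finish, triangulate the complex without new vertices [15, Proposition 2.9]. ∎

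PROOF OF THEOREM 1: *(b) implies (c).* Take $Z$ as in Lemma 1, and let
$$V:=\{(x,y)\in Z\mid c_0(y)>0\}.$$
Give $\Delta$ the complete metric
$$\rho(u,u'):=\sum_{j\ge1}|c_j(u)-c_j(u')|.$$
For some $\kappa$, this sum is at most $\kappa\|u-u'\|$ on all of $\mathbb R^m$. Let $\omega$ be the diameter of $X_\delta$, and choose $\varepsilon>0$ with
$$\kappa\varepsilon\le1,\qquad \kappa\omega\varepsilon\le\frac1{m+2}.$$
Suppose that $h$ is as in (c) but $h(x)\notin G(x)$ for all $x\in X_\delta$. We construct an escape on $V$.

For each vertex $w=(x_w,y_w)$ of $Z$, let $b_w$ be its barycentric coordinate function. If $z=(x,y)\in V$, then $\sum_{y_w=v_j}b_w(z)=c_j(y)$. On the open subset of $V$ where $c_j(y)>0$, we can thus define a continuous function
$$\xi_j(z):=c_j(y)^{-1}\sum_{y_w=v_j}b_w(z)x_w .$$
The points $(\xi_j(z),v_j)$, $j\in J(y)\cup\{0\}$, all lie in the smallest simplex containing $z$. For $I\subset J(y)$ and $u\in\Delta$, set
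$$x_I(z,u):=\xi_0(z)+\sum_{j\in I}c_j(u)\,[\xi_j(z)-\xi_0(z)].$$
By convexity of that simplex, $x_I(z,u)\in X_\delta$, and
$$u\in G(x_I(z,u))\qquad\text{if } J(u)\subset I. \tag{2.5}$$

The map $u\mapsto h(x_I(z,u))$ takes $\Delta$ into itself and is a contraction for $\rho$, with modulus $1/(m+2)$. Its fixed point $u_I(z)$ is continuous on the open set $V_I:=\{(x,y)\in V\mid I\subset J(y)\}$. If $J(u_I(z))$ were contained in $I$, then (2.5) would give a solution of $h(x)\in G(x)$. Hence
$$s_I(z):=\sum_{j\ge1,\ j\notin I}c_j(u_I(z))>0.$$

Fix $z=(x,y)$, write $J:=J(y)$, and let $I\subset J$. Then
$$\|x_J(z,u_J)-x_I(z,u_I)\|\le\omega\,[\rho(u_J,u_I)+s_I].$$
Applying $h$ gives $(m+2)\rho(u_J,u_I)\le\rho(u_J,u_I)+s_I$, that is,
$$\rho(u_J,u_I)\le \frac{s_I}{m+1}. \tag{2.6}$$

For $1\le j\le k$ define
$$g_j(z):=\sum_{I\subset J(y)}\Big(\prod_{i\in I}c_i(y)\Big)\max\Big\{0,\ c_j(u_I(z))-\frac{s_I(z)}{m+1}\Big\},$$
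and put $g:=\sum_jg_jv_j$. The term belonging to $I$ is continuous on $V_I$. It is bounded by $\prod_{i\in I}c_i(y)$, which vanishes off $V_I$. So $g$ is continuous on $V$.

If $g_j(z)>0$, then (2.6) shows that $c_j(u_J(z))>0$. The $v_j$ occurring in $g(z)$ are therefore generators of a single cone of the fan, and $J(g(z))=\{j\mid g_j(z)>0\}$. On the other hand, $J(u_J(z))$ has at most $m$ elements, so $c_j(u_J(z))\ge s_J(z)/m$ for some $j\ge1$ outside $J$. For this $j$ the term $I=J$ makes $g_j(z)$ positive. Thus $g(z)\notin K(y)$, and $g$ is an escape.

*(c) implies (a).* For $0<r\le\delta/2$, let $\chi_r:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $X_r$, supported in $X_{2r}$, and such that $\|\chi_r'\|\le2/r$. Given a perturbation, put $h:=\chi_r\,[L-f(p,\cdot)]$, extended by zero. By (2.4),
$$\|h\|\le\alpha_0(p)+2r\beta(p,2r),\qquad \|h'\|\le 2\alpha_0(p)/r+5\beta(p,2r). \tag{2.7}$$
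Choose first $r$ small and then $p$ near $p_0$. Then (c) applies to $h$, and also $\|h\|\le\eta$ and $\lambda\|h\|\le r$. By (2.1), the resulting solution of $h(x)\in G(x)$ lies in $X_r$. There $\chi_r=1$, so it belongs to $\Sigma(p)$.

*(a) implies (d).* Suppose $h$ violates (d). Take $r_i\downarrow0$, and then $t_i\downarrow0$ with $(\lambda+1)\|h(t_i,\cdot)\|\le r_i$ on $X_0$. Let $P:=\{0,1,1/2,\dots\}$ and $p_0:=0$, and put $f(0,\cdot):=f_0$ and
$$f(1/i,\cdot):=f_0+\chi_{r_i}(L-f_0)-h(t_i,\cdot).$$
By (2.7) with $p=p_0$, the middle term tends to zero in $C^1$, so $f$ is a perturbation. Proposition 1 gives $\Sigma(1/i)\subset X_{r_i}$ for large $i$. On that set $f(1/i,\cdot)=L-h(t_i,\cdot)$. Hence $\Sigma(1/i)$ is empty for large $i$, and (a) fails.

*(d) implies (b).* Let $g$ be an escape on $V$, which we may assume compact. Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function. Hence there are compactly supported $C^\infty$ functions $\phi_j\ge0$ on $\mathbb R^n\times\mathbb R^m$ that have the same zeros in $V$ as $c_j\circ g$. Put $\tilde g:=\sum_{j\ge1}\phi_jv_j$, scaled to have Lipschitz modulus at most $1/2$. On $V$ we have $J(\tilde g)=J(g)$, so
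$$y\ne t\tilde g(x,y)\qquad((x,y)\in V,\ t>0). \tag{2.8}$$

For $|t|<1$, the equation $y=t\tilde g(x,y)$ has a unique solution $y=h(t,x)$. This function is $C^\infty$, and $\|h(t,x)\|\le|t|\max\|\tilde g\|$. If $t>0$ is small and $h(t,x)\in G(x)$ with $x\in X_\delta$, then (2.1) puts $(x,h(t,x))$ in $V$, contrary to (2.8). So (d) fails. ∎

**3. Isolated solutions.** For a single solution $x_0$, hypothesis (H) says only that $x_0$ is an isolated solution of the linearized problem. This is necessary for any bound of the form (2.2). Indeed, if distinct points $x^i\in G^{-1}(0)$ tend to $x_0$, then they solve $p_i\in f_0(x)+T(x)$ with $p_i:=f_0(x^i)-L(x^i)=o(\|x^i-x_0\|)$. So at a single solution Theorem 1 completely characterizes upper Lipschitzian solvability under all perturbations.

The finiteness assumption of Theorem 2 holds, for example, in the following case. Let $T=\partial\psi_{\mathbb R^n_+}$, and suppose that $f_0'(x_0)$ has a nonsingular principal submatrix on each index set that contains the support of $x_0$ and misses the support of $f_0(x_0)$. No condition on the signs of the determinants is needed.

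PROOF OF THEOREM 2: Take $Z$ as in Lemma 1, with $\Delta$ small. By finiteness, $\pi$ is injective on each simplex of $Z$. The only vertex above $0$ is $z_0:=(x_0,0)$. For a simplex $S$ containing $z_0$, let $J(S):=\{j\ge1\mid v_j\in\pi(S)\}$.

Consider a game whose positions are these simplices, starting at $S_0:=\{z_0\}$. At $S$, the first player names $j\notin J(S)$ such that $J(S)\cup\{j\}$ indexes a cone of the fan. The second must reply with a simplex $S'\supset S$ having $J(S')=J(S)\cup\{j\}$. The second player wins by replying $m$ times. The game is finite, so one player has a winning strategy that depends only on the position.

We shall use a fact about polynomial curves. If such a curve lies in a polyhedral convex set for all small $t>0$, then so does each of its truncations, because the sign of a polynomial near $0$ is that of its lowest nonzero term. The same holds for finite unions of such sets.

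*Suppose the first player wins,* by naming $j(S)$ at $S$. Let $\mathcal S$ be the set of positions that can occur under this strategy, and define
$$g(z):=\sum_{S\in\mathcal S}\Big(\prod_{w\text{ vertex of }S}b_w(z)\Big)v_{j(S)}.$$
Let $z=(x,y)\in Z$ with $c_0(y)>0$, and let $R$ be the smallest simplex containing $z$. It has at most one vertex above each $v_j$. Hence the members of $\mathcal S$ that are faces of $R$ form an initial part $S_0,\dots,S_r$ of a single play, and $j(S_r)\notin J(R)=J(y)$. Since $J(g(z))=J(S_r)\cup\{j(S_r)\}$, the function $g$ is an escape.

To refute (2.3), choose $y_i:=v_{j(S_{i-1})}$. The final inclusion can hold only if the truncated curve $z_0+\sum_{l\le i}t^l(x_l,y_l)$ lies in $Z$ for small $t$. In that case it lies in the relative interior of a fixed simplex $S_i$, which $\pi$ maps bijectively onto the convex hull of $0,y_1,\dots,y_i$. Comparing coefficients shows that the vertices of $S_i$ are $z_0$ and the points $z_0+(x_l,y_l)$, $l\le i$. Thus $S_i$ is a legal reply at $S_{i-1}$. This cannot happen $m$ times, so (2.3) is false.

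*Suppose the second player wins,* and assume that $g$ is an escape on a relatively open neighborhood of $z_0$. We construct a play $S_0,\dots,S_m$ and points $z_i$ in the relative interior of $S_i$ with $J(S_i)\subset J(g(z_i))$. Given $S_i$ and $z_i$, there is an index $j\in J(g(z_i))\setminus J(S_i)$, since $g$ is an escape. Naming it is legal. Let $S_{i+1}$ be the winning reply, and choose $z_{i+1}$ in its relative interior, so near $z_i$ that $J(g(z_{i+1}))\supset J(g(z_i))$. At the end $J(g(z_m))$ properly contains the $m$-element set $J(S_m)$, which is impossible. So there is no escape.

To verify (2.3), suppose $y_1,\dots,y_i$ have been given. The set $J_i:=J(ty_1+\dots+t^iy_i)$ is constant for small $t>0$, and by truncation it contains $J_{i-1}$. Present its new indices one at a time to the winning strategy. This yields $S_i\supset S_{i-1}$ with $J(S_i)=J_i$. Since $y_i$ is in the span of $\pi(S_i)$, we can choose $x_i$ with $(x_i,y_i)$ parallel to $S_i$. The final curve lies in the affine hull of $S_m$ and, for small $t$, projects into $\pi(S_m)$. By injectivity it lies in $S_m$.

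In both cases (2.3) is equivalent to condition (b) of Theorem 1. Finally, (2.3) is a first-order sentence about the real numbers, so it is decidable [16]. ∎

For an illustration, divide the upper half-plane into $k$ sectors. Map them linearly and continuously, in counterclockwise order, onto $k$ consecutive quadrants, beginning with the first. Extend by $G(\xi_1,-\xi_2):=G(\xi_1,\xi_2)$. This map has degree zero.

For $k=4$ it is onto, but its zero is unstable. If $y_1=(1,0)$, then $x_1$ must lie on one of the two horizontal half-axes. In either case one of the choices $y_2=(0,\pm1)$ has no answer. For $k=5$, every nonzero $y_1$ has a preimage at which $G$ is a local homeomorphism. Then (2.3) holds, and the zero is stable.

We show next that, for an isolated solution, the criterion is already necessary for an inverse-function theorem. Finiteness is not assumed here.

COROLLARY 1: *Assume (H) with $X_0=\{x_0\}$. Condition (b) of Theorem 1 holds if and only if, for every $C^1$ function $f$ with linearization $L$ at $x_0$, the multifunction $f+T$ carries each neighborhood of $x_0$ onto a neighborhood of $0$.*

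PROOF: If (b) holds, apply Theorem 1 and Proposition 1 to the perturbation $f(x)-p$.

Suppose (b) fails, and take $x_0=0$. Since (d) fails too, there are smooth $h$, arbitrarily small in $C^1(X_\delta)$, with $h(x)\notin G(x)$ on $X_\delta$. By compactness this property survives uniformly small changes of $h$. Composing with $x\mapsto(1-\chi_r(x))x$, whose derivative has norm at most $5$, we may also make $h$ constant near $0$.

Choose inductively radii $r_i\downarrow0$ with $r_i\le\delta/2$, and such functions $h_i$. Let $\gamma_i>0$ be a uniform change that $h_i$ survives. We require $\|h_i\|\le2^{-i}r_i$ and $\|h_i'\|\le2^{-i}$ on $X_\delta$. For $l<i$ we also require that $h_l$ be constant on $r_iB$ and that $\|h_i\|\le2^{-i-1}\gamma_l$. The series
$$q:=\sum_i\chi_{r_i}\,[h_i-h_i(0)]$$
converges in $C^1$, and $q(0)=0$, $q'(0)=0$.

Put $f:=L-q$ and $p_i:=h_i(0)$. On $r_iB$ the function $p_i+q$ is within $\gamma_i$ of $h_i$, so $p_i\in f(x)+T(x)$ has no solution there. By Proposition 1, for large $i$ every solution in a fixed neighborhood of $0$ has norm at most $(\lambda+1)\|p_i\|\le r_i$. Hence there is none, although $p_i\to0$. ∎

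The criterion also replaces semidefiniteness in the analysis of Newton's method in [12, §4]. Suppose that $\{x_0\}$ is stable and that $f_0'$ is Lipschitzian with modulus $\Lambda$. Apply Theorem 1 and Proposition 1 to $f(p,x):=f_0(p)+f_0'(p)(x-p)$, which is a perturbation of $L$. For $p$ near $x_0$, the Newton subproblem at $p$ then has solutions in $X_\delta$, and each is within $\frac12(\lambda+\varepsilon)\Lambda\|p-x_0\|^2$ of $x_0$.

**4. An application: undecidability of stability.** One might hope to replace (b) by a finite test in all cases. We now show that this cannot be done. Polyhedral sets are understood to be given by rational linear inequalities.

THEOREM 3: *For each of the following classes of problems with rational data, there is no algorithm that decides whether $X_0=\{0\}$ is stable.*

i. *Problems $0\in-\mu x+T(x)$, where $\mu>0$, $T$ is a polyhedral maximal monotone operator on $\mathbb R^7$, and $0$ is the only solution.*

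ii. *Problems (1.2), where $x\in\mathbb R^7$, $f_0$ is linear, $C$ is a product of lines and half-lines, and the solution set is $\{0\}\times W_*$ with $W_*$ a nonempty polytope. As in (1.2), the perturbations depend on $x$ but not on $w$.*

The closest earlier result is due to Franek and Krčál [5], from whom we take the idea of encoding a topological extension problem. They proved that solvability under perturbations bounded in the uniform norm is undecidable for certain underdetermined piecewise linear systems. For square systems their problem is decidable by degree theory. Our systems are square, and the undecidability comes from the bound on derivatives.

We use the following theorem of González-Acuña, Gordon and Simon [6]: *there is a knotted 3-sphere in $S^5$ whose complement has a fundamental group with unsolvable word problem.* The knot may be taken smooth or piecewise linear.

In this section a *piecewise linear* map is a continuous map that is linear on each of finitely many polyhedral convex cones covering its domain. Taking the cone over the knot gives an injective piecewise linear map $\varphi:\mathbb R^4\to\mathbb R^6$. Let $\Gamma$ be its image. Choose fans in $\mathbb R^4$ and $\mathbb R^6$ for which $\varphi$ is simplicial. Small displacements of their generators preserve the combinatorial structure, so we may assume that $\varphi$ is rational.

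Represent the generators of the knot group by rational polygonal loops. The cited theorem then says that no algorithm decides whether a rational closed polygon $\gamma$ in $\mathbb R^6\setminus\Gamma$ is contractible there. We shall construct a problem whose solutions can be destroyed only by contracting $\gamma$.

LEMMA 2: *Let $E'\subset E$ be finite unions of rational polyhedral convex cones in $\mathbb R^d$, with $E\setminus E'$ having nonempty interior. Let $Q\ne\{0\}$ be a pointed polyhedral convex cone in $\mathbb R^e$. Let $Y_1,\dots,Y_r$ be rational simplicial cones in $\mathbb R^e$, of dimension at most $d$, each meeting $Q$ only at $0$.*

*Every rational piecewise linear $\Psi:E'\to\mathbb R^e$ with $\Psi^{-1}(Q)=\{0\}$ has an extension to $E$ with the same properties, such that for each $i$ there is a linear map $\sigma_i:\mathbb R^e\to\mathbb R^d$ with $\sigma_i(Y_i)\subset E$ and $\Psi(\sigma_i(y))=y$ on $Y_i$.*

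PROOF: Choose rational simplicial cones in $E$ with the dimensions of the $Y_i$, meeting each other and $E'$ only at $0$. Map them onto the $Y_i$ by rational linear isomorphisms, and add them to $E'$.

It remains to extend $\Psi$ over the intersection of $E$ with the boundary of $[-1,1]^d$, with values in $\mathbb R^e\setminus Q$. This open set is star-shaped about $-q$ for any nonzero $q\in Q$. It is therefore contractible, and a continuous extension exists. Take a fine rational triangulation compatible with the given map. Replace the new values at the vertices by nearby rational points, interpolate linearly, and extend by positive homogeneity. ∎

LEMMA 3: *Let $F,h:\mathbb R^d\to\mathbb R^d$ be nowhere equal, with $h$ Lipschitzian with modulus $\varepsilon$. Let $\sigma:\mathbb R^d\to\mathbb R^d$ be Lipschitzian with modulus $\Lambda$, with $\sigma(0)=0$ and $\varepsilon\Lambda\le1/2$. Suppose that*
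$$F(z+\sigma(y))=y\qquad(z\in D,\ y\in Y)$$
*for two sets $D$ and $Y$. Then there is a continuous $u:D\to\mathbb R^d\setminus Y$ with*
$$\|u(z)-h(z)\|\le2\varepsilon\Lambda\|h(z)\|.$$

PROOF: Let $u(z)$ be the fixed point of the contraction $u\mapsto h(z+\sigma(u))$. It is continuous in $z$, and $\|u(z)-h(z)\|\le\varepsilon\Lambda\|u(z)\|$, which gives the bound. If $u(z)$ were in $Y$, then $F$ and $h$ would agree at $z+\sigma(u(z))$. ∎

We shall twice use the following consequence. Suppose that Lemma 3 applies at a point $z$ to finitely many cones $Y$ whose interiors cover a compact set $U$ of unit vectors. If $\varepsilon$ is below a positive bound independent of $h$, then
$$h(z)\ne0\qquad\text{and}\qquad h(z)/\|h(z)\|\notin U. \tag{4.1}$$
Indeed, $F(z)=0$, and a ball of some fixed radius about any point of $U$ lies in one of the cones.

PROPOSITION 2: *For each rational closed polygon $\gamma$ in $\mathbb R^6\setminus\Gamma$ there is a rational, continuous, piecewise affine $F:\mathbb R^6\to\mathbb R^6$, with $\|F(z)\|\to\infty$ as $\|z\|\to\infty$, having these properties.*

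1) *If $\gamma$ is contractible in $\mathbb R^6\setminus\Gamma$, there is a bounded Lipschitzian $g$ with $F(z)\ne tg(z)$ for all $z$ and all $t>0$.*

2) *Otherwise there is $\varepsilon>0$ such that each $h:\mathbb R^6\to\mathbb R^6$ with Lipschitz modulus $\varepsilon$ agrees with $F$ somewhere.*

PROOF: Subdivide $\gamma$ into segments $[q_{i-1},q_i]$, with $i$ taken modulo some $r\ge3$. We can do this so finely that each segment is interior to a rational six-dimensional simplicial cone $S_i$ with $S_i\cap\Gamma=\{0\}$. Write
$$S_i=\{y\mid\ell_{ij}(y)\ge0,\ 1\le j\le6\},\qquad \ell_i:=\sum_j\ell_{ij},$$
and put $b_{ij}:=\ell_{ij}/\ell_i$ where $\ell_i>0$. Let $S_i(\tau)$ be the set of nonzero $y\in S_i$ with all $b_{ij}(y)\ge\tau$. Fix a rational $\tau>0$ such that, for each $i$, both $q_{i-1}$ and $q_i$ are interior to $S_i(3\tau)$. Let $Q_i$ be the cone generated by these two points.

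We need two families of rational simplicial cones.

- The *walls* $Y_{ij}:=\{y\in S_i\mid\ell_{ij}(y)=2\tau\ell_i(y)\}$ have dimension five and meet $Q_i$ only at $0$.
- The *caps* at $q_i$ are finitely many six-dimensional cones, not containing $q_i$, whose interiors cover all unit vectors outside the interior of $S_i(3\tau)$.

Let $D\subset\mathbb R^2$ be a rational convex $r$-gon, with vertices $a_i$ and sides $D_i=[a_{i-1},a_i]$. Let $n_i$ be a rational outer normal to $D_i$, and let $\Pi$ be the nearest-point projection onto $D$. We regard $\gamma$ as the map of $\partial D$ that is affine on each side and takes $a_i$ to $q_i$.

Define a piecewise linear $\Psi:\mathbb R^2\times\mathbb R^4\to\mathbb R^6$ in three steps. First, put $\Psi(0,v):=\varphi(v)$. Second, extend to each half-space $\mathbb R_+n_i\times\mathbb R^4$ by Lemma 2, with $Q=Q_i$ and the walls $Y_{ij}$. Third, extend to each wedge $(\mathbb R_+n_i+\mathbb R_+n_{i+1})\times\mathbb R^4$ by Lemma 2, with $Q=\mathbb R_+q_i$ and the caps at $q_i$. The third step is possible because $q_i\in Q_i\cap Q_{i+1}$. Now set
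$$F(\xi,v):=\Psi(\xi-\Pi\xi,\ v).$$
Since $\Psi$ vanishes only at $0$, we have $\|F(z)\|\to\infty$ as $\|z\|\to\infty$. The zero set of $F$ is $D\times\{0\}$, which we identify with $D$.

Suppose $\gamma$ is contractible. Extend it to a piecewise affine $\bar\gamma:D\to\mathbb R^6\setminus\Gamma$, and put $g(\xi,v):=\bar\gamma(\Pi\xi)$. Let $t>0$. There are three cases.

- If $\xi\in D$, then $F(\xi,v)\in\Gamma$ and $tg(\xi,v)\notin\Gamma$.
- If $\xi\notin D$ and $\Pi\xi$ is in the relative interior of $D_i$, then $F(\xi,v)\notin Q_i$ and $tg(\xi,v)\in Q_i$.
- If $\xi\notin D$ and $\Pi\xi=a_i$, then $F(\xi,v)\notin\mathbb R_+q_i$ and $tg(\xi,v)=tq_i$.

This proves (1).

For (2), suppose that $h$ has Lipschitz modulus $\varepsilon$ and is nowhere equal to $F$. In particular, $h\ne0$ on $D$. Lemma 3 applies to the caps at $a_i$, and to the walls $Y_{ij}$ along $D_i$. It also applies to $\Gamma$ on all of $D$: extend $y\mapsto(0,\varphi^{-1}(y))$ to a piecewise linear, hence Lipschitzian, map $\sigma$ on $\mathbb R^6$. Let $\Lambda$ be a common modulus for these finitely many maps $\sigma$.

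Take $\varepsilon$ so small that $\varepsilon\Lambda\le1/2$ and (4.1) holds for the caps. We also require that
$$y\in S_i(\tau),\ \ \|u-y\|\le2\varepsilon\Lambda\|y\|\quad\Longrightarrow\quad \ell_i(u)>0,\ \ |b_{ij}(u)-b_{ij}(y)|<\tau\ \text{ for all } j. \tag{4.2}$$
Any such $u$ lies in $S_i\setminus\{0\}$.

By (4.1), $h(a_i)\in S_i(3\tau)$. We claim that $h(D_i)\subset S_i(\tau)$. If not, there is an initial segment $[a_i,a']$ of $D_i$ mapped into $S_i(\tau)$, with $b_{ij}(h(a'))=\tau$ for some $j$. Let $u$ be given by Lemma 3 for the wall $Y_{ij}$. By (4.2), $u$ maps $[a_i,a']$ into $S_i\setminus\{0\}$, and
$$b_{ij}(u(a_i))>2\tau>b_{ij}(u(a')).$$
So $u$ meets $Y_{ij}$, a contradiction. This proves the claim.

Finally, Lemma 3 gives a continuous $u:D\to\mathbb R^6\setminus\Gamma$, and $u(D_i)\subset S_i\setminus\{0\}$ by (4.2). The set $S_i\setminus\{0\}$ is convex, misses $\Gamma$, and contains $\gamma(D_i)$. The straight-line homotopy from $\gamma$ to $u|_{\partial D}$ therefore avoids $\Gamma$. Since $u$ is defined on all of $D$, the loop $\gamma$ is contractible. This proves (2). ∎

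PROOF OF THEOREM 3: We first pass to a homogeneous map with a single zero. Given $\gamma$, take $F$ from Proposition 2. Let $R$ be a rational cube containing $F^{-1}(2B)$ in its interior, and put $e:=(0,1)\in\mathbb R^6\times\mathbb R$. On the cone over $R\times\{1\}$ define
$$\Phi(sz,s):=(sF(z),s)\qquad(z\in R,\ s\ge0).$$
Let $E$ be the closure of the complement of this cone. At nonzero points of the boundary of $E$, the map $\Phi$ avoids $\mathbb R_+e$. Extend it over $E$ by Lemma 2, with $Q=\mathbb R_+e$. For the $Y_i$ take cones not containing $e$ whose interiors cover all unit vectors outside $\{(y,s)\mid\|y\|<s\}$. The result is a rational piecewise linear $\Phi:\mathbb R^7\to\mathbb R^7$ that vanishes only at $0$.

We claim that condition (c) of Theorem 1 holds for $G=\Phi$ exactly when $\gamma$ is not contractible.

Suppose $\gamma$ is contractible, and take $g$ from Proposition 2. For $t,\theta>0$ put
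$$h(z,s):=\theta\,\big(tg(z/\theta),\,1\big).$$
On the cone over $R\times\{1\}$, equality of $\Phi$ and $h$ would force $s=\theta$ and $F(z/\theta)=tg(z/\theta)$, which is impossible. The set $\Phi(E)$ is a closed cone not containing $e$, so for small $t$ it contains no value of $h$. Taking $t$ and $\theta$ small shows that (c) fails.

Now suppose $\gamma$ is not contractible. Let $h=(h_1,h_2):\mathbb R^7\to\mathbb R^6\times\mathbb R$ have a small Lipschitz modulus $\varepsilon$, and assume that it is nowhere equal to $\Phi$. By (4.1), $\|h_1(0)\|<h_2(0)$. Replacing $h$ by $h(\theta\,\cdot)/\theta$ with $\theta=h_2(0)$, we may assume that $h_2(0)=1$.

For $z\in R$, the contraction $s\mapsto h_2(sz,s)$ has a fixed point $s(z)=1+O(\varepsilon)$, which is Lipschitzian in $z$ with modulus $O(\varepsilon)$. The constants here depend only on $R$. Thus
$$\tilde h(z):=h_1\big(s(z)z,s(z)\big)/s(z)$$
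has norm at most $2$ and Lipschitz modulus $O(\varepsilon)$. Extend it to $\mathbb R^6$ by composing with the projection onto $R$. Proposition 2 gives a point $z$ with $F(z)=\tilde h(z)$, and $z\in R$ because $\|F(z)\|\le2$. Then $\Phi$ and $h$ agree at $(s(z)z,s(z))$, a contradiction. So $\Phi$ and $h$ must agree somewhere. If $h$ is also bounded by $\varepsilon$, the point of agreement has norm $O(\varepsilon)$. Hence (c) holds, and the claim is proved.

The map $\Phi$ can be computed from $\gamma$. Each cone, polygon and map chosen in the construction is described by finitely many rational numbers, and each requirement imposed on it is decidable [16]. We have shown that suitable choices exist, so exhaustive search finds them.

For (i), take a rational $\mu$ exceeding the Lipschitz modulus of $\Phi$, and put $T(x):=\Phi(x)+\mu x$. This operator is polyhedral, continuous and monotone, hence maximal monotone. Here $G=\Phi$, so an algorithm for stability would decide whether $\gamma$ is contractible.

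For (ii), choose rational linear forms $\ell_1,\dots,\ell_\nu$, including the coordinates, such that $\Phi$ is linear on each closed cone cut out by their kernels. Let $\Omega:=\{x\mid\sum_i|\ell_i(x)|\le1\}$. No $\ell_i$ takes both signs on a proper face of $\Omega$, so $\Phi$ is linear on the cone over each such face.

Let the columns of the matrix $U$ be the vertices of $\Omega$, say $l$ in number, and let the columns of $H$ be their images under $\Phi$. With $w=(\zeta,\omega)$, $C:=\mathbb R^7\times\mathbb R^l_+\times\mathbb R^7$, and $\mathbf 1$ the vector of ones, consider
$$(y_1,y_2,y_3)\in\big(H\zeta,\ \mathbf 1-U^T\omega,\ U\zeta-x\big)+\partial\psi_C(x,\zeta,\omega). \tag{4.3}$$
With $y=0$ this has the form (1.2), with $f_0(x)=(0,0,-x)$. The last two blocks are the optimality conditions of the linear program
$$\min\{\langle\mathbf 1-y_2,\zeta\rangle\mid U\zeta=x+y_3,\ \zeta\ge0\}.$$
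For small $y_2$ this program is feasible and has positive costs, so those conditions are solvable for every $x$ and $y_3$.

For small $y_2$, moreover, the vertices used by an optimal $\zeta$ lie in one proper face of $\Omega$. Otherwise there would be a sequence $y_2\to0$ of counterexamples with a common support. The corresponding multipliers $\omega$ are bounded. Any limit satisfies $U^T\omega\le\mathbf 1$ with equality on that support, and so defines such a face.

It follows that $H\zeta=\Phi(x+y_3)$. Hence, for small $y_2$, the multifunction $G$ of this problem is given by
$$y\in G(x)\iff y_1=\Phi(x+y_3).$$
For $y=0$ the solutions of (4.3) are the points $(0,0,\omega)$ with $U^T\omega\le\mathbf 1$, which form a polytope.

If (c) fails for $\Phi$, it fails for $G$, as we see by taking $h_2=0$ and $h_3=0$. Conversely, let $h=(h_1,h_2,h_3)$ have small norm and small Lipschitz modulus. Then $x\mapsto x+h_3(x)$ has an inverse $\iota$ that is near the identity and has Lipschitz modulus at most $2$. If (c) holds for $\Phi$, there is a small $x'$ with $\Phi(x')=h_1(\iota(x'))$, and $x:=\iota(x')$ satisfies $h(x)\in G(x)$. Thus $\{0\}$ is stable for this problem exactly when $\gamma$ is not contractible. ∎

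COROLLARY 2: *For each $d$ there is a problem in class (i) whose solution is unstable, but which has a solution in $B$ after the addition of any polynomial map of degree at most $d$ with sufficiently small coefficients.*

PROOF: The stated property of polynomial perturbations follows from stability, and it is decidable [16]. If it also implied stability throughout class (i), it would contradict Theorem 3. ∎

In particular, solvability of all nearby linear problems, which is enough for Newton's method, does not imply solvability of nearby nonlinear problems.

Theorem 3 leaves one case open. We do not know whether stability is decidable for linear complementarity problems when the perturbation may depend on every variable. Theorem 1 characterizes stability for these problems under (H), and Theorem 2 decides it when the matrix is nondegenerate.
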